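# Stopping the Brownian Sheet at a Prescribed Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Brownian sheet can be stopped at a prescribed level. The answer has two parts.

The first part concerns the real two parameter sheet. A point $\tau$ is a first hitting point of $y$ if it is the only point of $[0,\tau_1]\times[0,\tau_2]$ at which $B=y$. For $y\ne0$ we prove that no stopping point has this property almost surely, but that some have it with positive probability. More precisely, for $\beta\ge0$,
$$\sup_\tau\mathbb E\big[e^{-\frac12\beta^2\tau_1\tau_2};\ \tau\text{ is a first hitting point of }y\big]=p(\beta|y|)\,e^{-\beta|y|},$$
where $0<p<1$ and $p(\lambda)\to1$ as $\lambda\to\infty$.

The second and longer part concerns the $N$ parameter sheet in $\mathbb R^d$, $d\ge2$, where we require only $B(\tau)=y$. With two parameters this event is null for every stopping point and every $y\neq0$. We show that for each $d$, once $N$ is large enough, every probability measure on $\mathbb R^d$ is the law of $B(\tau)$ for a finite, non-randomized stopping point $\tau$. In particular, any prescribed point can be hit almost surely. For $d=2$ this holds exactly when $N\ge3$.

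## 1 Introduction

Most explicit solutions of one parameter stopping problems are hitting times. Their existence needs no discussion: if a continuous path visits a point, it has a first visit, and the observer recognizes that visit when it occurs. With several parameters there may be many incomparable visits, and the observer at one of them cannot see the others.

Agram, Øksendal, Proske and Tymoshenko [1] study optimal stopping of the discounted Brownian sheet within the class $\mathcal T_y$ of stopping points that are almost surely first hitting points of $y$. Their explicit thresholds rest on the identity
$$\mathbb E\big[e^{-\frac12\beta^2\tau_1\tau_2}\big]=e^{-\beta|y|},\qquad\tau\in\mathcal T_y.\tag{1.1}$$
They also describe two parameter value functions as least superharmonic majorants. They do not construct an element of $\mathcal T_y$. This suggests our question: *which levels can actually be hit at a stopping point, and can the hit be a first one?*

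The structure of stopping points was studied by Krengel and Sucheston [5], Mandelbaum and Vanderbei [7], Walsh [12], and Washburn and Willsky [13]. A stopping point of the two parameter sheet can be reached along a non-anticipating increasing path. The stopped value therefore obeys the superharmonic inequalities that govern stopped Brownian motion (see Rost [10]).

With three parameters such paths need not exist, and optional sampling can fail for submartingales [13]. Poisson stopping sets that no exploration attains are given by Last, Peccati and Yogeshwaran [6] and by Khezeli [4]. These counterexamples do not tell us which laws the stopped sheet can have. If adaptedness is dropped, Orey and Pruitt [8] showed that the sheet hits a given $y\ne0$ with positive probability if and only if $d<2N$.

**Main contributions.**

**(I) First hitting points.** The class $\mathcal T_y$ is empty for $y\ne0$. Nevertheless, an infinite staircase leads to a first hitting point with positive probability. If only successful hits are counted and $\tau$ is optimized, (1.1) becomes a strict inequality, and the ratio of its two sides tends to one as $\beta|y|\to\infty$ (Theorem 3.2).

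**(II) Vector levels.** With three parameters, every law on $\mathbb R^2$ is the law of the sheet at a finite stopping point (Theorem 4.2). The same holds in $\mathbb R^d$ when the number of parameters is large enough in terms of $d$ (Theorem 5.1). Thus all superharmonic restrictions on the stopped law disappear. The points we construct are ordinary stopping points of the natural filtration. We do not pass to the convex set of randomized stopping points used in compactness arguments such as [2].

We do not compute the function $p$, nor the least sufficient number of parameters for $d\ge3$.

**Organization of the paper.** Section 2 collects two known facts. Section 3 treats first hitting points. Section 4 reduces vector hitting to a single moment inequality and verifies it for $d=2$. Section 5 proves that inequality in every dimension, using a packing lemma established in the Appendix.

## 2 Two classical facts about stopping points

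Let $W$ be an $\mathbb R^d$-valued white noise on $\mathbb R_+^N$. Order parameters coordinatewise and put
$$R_z=[0,z],\qquad m(z)=z_1\cdots z_N,\qquad B(z)=W(R_z).$$
We take $B$ continuous. Let $\mathcal F_z$ be the completed $\sigma$-algebra generated by $B$ on $R_z$.

A *stopping point* is a random $\tau\in[0,\infty]^N$ with $\{\tau\le z\}\in\mathcal F_z$ for all $z\in\mathbb R_+^N$. Events involving $B(\tau)$ are understood to include finiteness of $\tau$. Stopping points are preserved by increasing limits, by *rounding* up to a grid, and by *truncation*, which replaces $\tau$ by $(M,\dots,M)$ unless $\tau\le(M,\dots,M)$.

The next two statements belong to the theory in [5, 7, 12, 13]. We include their short proofs.

**Lemma 2.1.** *Let $N=2$, $M\in h\mathbb N$, and let $\tau$ be a stopping point with values in $h\mathbb Z^2\cap[0,M]^2$. There is a random path $(\Gamma_k)$ from $0$ through $\tau$ to $(M,M)$, with steps $(h,0)$ and $(0,h)$, such that $\{\Gamma_k=z,\Gamma_{k+1}=z'\}\in\mathcal F_z$.*

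*Proof.* The events $\{\tau_1=z_1,\tau_2>z_2\}$ and $\{\tau_1>z_1,\tau_2=z_2\}$ are disjoint, and conditionally independent given $\mathcal F_z$. So at most one has positive conditional probability. Before reaching $\tau$, move up from $z$ if the first one does, and move right otherwise. This keeps the path below $\tau$. After $\tau$, continue in a fixed way. $\square$

**Proposition 2.2.** *Let $N\le2$ and let $\tau$ be a finite stopping point. Then $\mathbb Ef(x+B(\tau))\le f(x)$ for every superharmonic $f\ge0$. If $d\ge2$ and $y\ne0$, then $\mathbb P(B(\tau)=y)=0$.*

*Proof.* The case $N=1$ is classical. For $N=2$, the increments of $B(\Gamma_k)$ are conditionally centered isotropic Gaussians, so $f(x+B(\Gamma_k))$ is a supermartingale. Rounding, truncation and Fatou's lemma give the first claim.

For the second we may truncate $\tau$. Since $\log(|x-y|^2+\varepsilon)$ is subharmonic, the same argument with dominated convergence gives
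$$\log|y|^2\le\mathbb E\log(|B(\tau)-y|^2+\varepsilon).$$
Letting $\varepsilon\downarrow0$ excludes an atom at $y$. $\square$

## 3 The first problem: first hitting points

In this section $N=2$ and $d=1$. Define
$$\mathcal H_y(\tau)=\{B(\tau)=y,\ \ B(z)\ne y\text{ for all }z\le\tau,\ z\ne\tau\}.$$
The class $\mathcal T_y$ of [1, Definition 4.3] consists of the stopping points with $\mathbb P(\mathcal H_y(\tau))=1$.

**Problem 3.1.** For $y\ne0$, can $\mathcal H_y(\tau)$ have probability one? Can it have positive probability?

**Theorem 3.2.** *There is a function $p:[0,\infty)\to(0,1)$ with $\lim_{\lambda\to\infty}p(\lambda)=1$ such that, for all $\beta\ge0$ and $y\ne0$,*
$$\sup_\tau\mathbb E\big[e^{-\frac12\beta^2\tau_1\tau_2};\mathcal H_y(\tau)\big]=p(\beta|y|)\,e^{-\beta|y|}.\tag{3.1}$$
*In particular, $\mathcal T_y$ is empty.*

*Proof.* By symmetry let $y>0$. By truncation it suffices to consider bounded $\tau$. Let $\mathbb P_\beta$ be the law under which $B(s,t)-\beta st$ is a Brownian sheet. If $E\cap\{\tau\le z\}\in\mathcal F_z$ for all $z$, then
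$$\mathbb P_\beta(E)=\mathbb E\big[e^{\beta B(\tau)-\frac12\beta^2m(\tau)};E\big].\tag{3.2}$$
For grid-valued $\tau$ this is the Cameron–Martin formula. The general case follows by rounding and uniform integrability. Hence (3.1) holds with
$$p=\sup_\tau\mathbb P_\beta(\mathcal H_y(\tau)).$$
The scaling $B(c^2s,t)/c$ shows that this depends only on $\beta y$.

**Step 1: $p<1$.** Let $y=1$ and $a=1/200$. First let $\tau$ and $\Gamma$ be as in Lemma 2.1, with $M\ge1$ and $hM\le a$. Let $\sigma=(s,t)$ and $\sigma'$ be the first points of the path with area at least $a$ and $8a$, respectively. Then $st\le2a$ and $4st\le m(\sigma')\le9a$. Thus
$$\sigma'\ge(2s,t)\quad\text{or}\quad\sigma'\ge(s,2t).\tag{3.3}$$

The average of $B$ over the right edge of $R_z$ is
$$A_1(z)=\int_{R_z}\Big(1-\frac v{z_2}\Big)W(du\,dv)=B(z)-\frac{J(z)}{z_2},\qquad J(z)=\int_{R_z}v\,W(du\,dv).$$
Along $\Gamma$, the second coordinate is predictable and nondecreasing. Therefore $J(z)^2/z_2^2-m(z)$, with $0/0=0$, is a supermartingale along $\Gamma$, while $B(z)^2-m(z)$ is a martingale. It follows that $\mathbb EA_1(\sigma)^2\le8a$.

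With $Q_1=(s,2s]\times(0,t]$ we have
$$A_1(2s,t)=A_1(\sigma)+\tfrac12W(Q_1)+\sqrt{st/12}\;\zeta_1,\qquad \sqrt{st/12}\;\zeta_1=\int_{Q_1}\Big(\frac12-\frac vt\Big)dW.$$
Define $A_2,Q_2,\zeta_2$ by exchanging the coordinates. The variables $\zeta_1,\zeta_2$ are independent standard Gaussians, independent of $(\mathcal F_\sigma,W(Q_1),W(Q_2))$.

The kernels of the $\zeta_i$ integrate to zero over every $R_z$ with $z\ge\sigma$. So for a fixed value of $\sigma$ and $z'\ge z\ge\sigma$, the increment $B(z')-B(z)$ is independent of $(\mathcal F_z,\zeta_1,\zeta_2)$. Consequently, conditioning on $(\zeta_1,\zeta_2)$ leaves $B(\Gamma_k)$ a martingale with the same conditional variances.

Condition on $\min(\zeta_1,\zeta_2)\ge4\sqrt{12/a}$, an event whose probability $c_0>0$ is an absolute constant. By the inequalities of Doob and Chebyshev, outside conditional probability $36a+16a+a<1/2$ we have
$$|B|\le\tfrac12\text{ on }\Gamma\text{ up to }\sigma',\qquad|A_i(\sigma)|\le1,\qquad|W(Q_i)|\le2\quad(i=1,2).$$
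Then $A_1(2s,t)\ge2$ and $A_2(s,2t)\ge2$. By (3.3), the event
$$E=\Big\{|B|\le\tfrac12\text{ on }\Gamma\text{ up to }\sigma',\ \max_{R_{\sigma'}}B\ge2\Big\}$$
has probability at least $c_0/2$. Apply (3.2) at $\sigma'$. Since $\tau\le\sigma'$ or $\tau\ge\sigma'$, we obtain
$$\mathbb P_\beta\Big(B(\tau)\le\tfrac12\ \text{ or }\ \max_{R_\tau}B\ge2\Big)\ge\tfrac12c_0\,e^{-(\beta+\beta^2)/2}.$$
The condition on the left is closed in $\tau$, so rounding extends the bound to all bounded stopping points. By the intermediate value theorem, the condition excludes $\mathcal H_1(\tau)$. Thus $p(\beta)<1$.

**Step 2: a staircase.** We work under $\mathbb P_K$ with level $y=K$, for large $K$. Alternating horizontal and vertical moves are familiar from Dalang and Walsh [3]. Here each move ends at a passage time.

Almost surely, the ratio $|W(Q)-K|Q||/|Q|^{2/5}$ is bounded over axis-parallel rectangles $Q\subset[0,2]^2$, where $|Q|$ is the area. This follows from Borel–Cantelli for dyadic rectangles, on splitting each side into dyadic intervals with at most two of each length. Given $\varepsilon>0$, choose $L$, independent of $K$, so that with probability at least $1-\varepsilon$,
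$$\big|W(Q)-K|Q|\big|\le L|Q|^{2/5}\quad\text{for all these }Q.\tag{3.4}$$
Put $\delta_n=2^{-n}\delta_0$ and $\Delta_n=\delta_n^{19/10}$. Choose $\delta_0<1$ so small that
$$2\sum\delta_n^{1/20}\le\varepsilon,\qquad\sum\Delta_n\le\tfrac12,\qquad L\sum\delta_n^{1/10}\le1,\qquad4\Delta_n+L\delta_n^{6/5}\le\delta_n/8\ \text{ for all }n.$$

Let $z_0=(s_0,1)$, where $s_0$ is the first $s$ with $B(s,1)=K-\delta_0$. For large $K$, (3.4) implies $0.9\le s_0\le1.1$. From $z_n$ move right until $B$ has risen by $\delta_n/4$, and then up until it has risen by another $\delta_n/4$. Call the endpoint $z_{n+1}$. Then $B(z_n)=K-\delta_n$.

The part of the staircase inside $R_z$ depends only on the sheet in $R_z$, so all its corners are stopping points. On $\{s_0\ge0.9\}$, the sheet along each leg is, given the past, a Brownian motion with positive drift and variance rate at least $0.9$. A leg of stage $n$ is therefore longer than $\Delta_n$ with probability at most $\delta_n/\sqrt{\Delta_n}=\delta_n^{1/20}$.

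Hence, with probability at least $1-2\varepsilon$, (3.4) holds and both legs of every stage $n$ have length at most $\Delta_n$. On this event $\tau=\lim z_n$ lies in $[0,2]^2$.

**Step 3: the limit is a first hitting point.** On the same event we show that
$$B(z_n)-B(w)\ge c_n|z_n-w|_1-\delta_n/4\qquad(w\le z_n),\tag{3.5}$$
where $c_n=2-L\sum_{k<n}\delta_k^{1/10}\in[1,2]$.

For $n=0$ put $r=|z_0-w|_1$. The set $R_{z_0}\setminus R_w$ has area at least $0.45r$ and consists of two rectangles of area at most $2r$. The left side of (3.5) is thus at least $0.45Kr-3Lr^{2/5}$. For large $K$ this exceeds $2r-\delta_0/4$ for all $r\ge0$.

Assume (3.5). Write $z_n=(s,t)$, $z_{n+1}=(s',t')$ and $w=(u,v)\le z_{n+1}$. Put $r=|z_{n+1}-w|_1$ and $D=B(z_{n+1})-B(w)$. Recall that on each leg $B$ is largest at the endpoint.

* If $v\ge t$, then
$$D=[B(s',t')-B(s',v)]+[B(s',t)-B(u,t)]+W((u,s']\times(t,v]).$$
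The first bracket is nonnegative, and the second is at least $c_n(s-u)^+$.
* If $v<t$ and $u\ge s$, then
$$D=\tfrac14\delta_n+[B(s',t)-B(u,t)]+[B(s,t)-B(s,v)]+W((s,u]\times(v,t]).$$
The first three terms add up to at least $c_n(t-v)$.
* If $w\le z_n$, then $D\ge c_n|z_n-w|_1$.

Both rectangles above have area at most $\Delta_nr$. The weighted arithmetic–geometric mean inequality gives $(\Delta_nr)^{2/5}\le\delta_n^{1/10}r+\delta_n^{6/5}$. In every case, then,
$$D\ge c_n(r-2\Delta_n)-L(\Delta_nr)^{2/5}\ge c_{n+1}r-\delta_{n+1}/4.$$
This proves (3.5). By continuity, $B(\tau)=K$ and $B(w)\le K-|\tau-w|_1$ for all $w\le\tau$.

Truncating $\tau$ at $(2,2)$ gives $p(K^2)\ge1-2\varepsilon$ for all large $K$. Finally, the measures $\mathbb P_\beta$ are equivalent on $\mathcal F_{(2,2)}$. So the same stopping point, for one fixed $\varepsilon<1/2$ and $K$, shows that $p(\beta K)>0$ for every $\beta\ge0$. $\square$

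**Remark 3.3.** The thresholds in [1, Theorem 4.7] are recovered if one asks only that $B(\tau)=y$ almost surely. For such $\tau$, (3.2) and truncation give $\mathbb Ee^{-\beta^2\tau_1\tau_2/2}\le e^{-\beta|y|}$. The first passage along the line $t=1$ attains this bound.

## 4 The second problem: hitting a vector level

We now drop the requirement that the hit be a first one. For $d=1$ a horizontal line then suffices. For $d\ge2$, Proposition 2.2 shows that two parameters never suffice, although the two parameter sheet does visit points when $d\le3$.

**Problem 4.1.** For $d\ge2$ and $y\ne0$, can additional parameters give a stopping point with $B(\tau)=y$ almost surely?

**Theorem 4.2.** *Let $d=2$. Every Borel probability measure on $\mathbb R^2$ is the law of $B(\tau)$ for some finite stopping point $\tau$ if and only if $N\ge3$.*

Necessity follows from Proposition 2.2. For sufficiency we use a reduction that is valid for all $d$.

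### 4.1 Contractions

**Definition 4.3.** Let $X_1,\dots,X_N$ be independent Brownian motions in $\mathbb R^d$. A *contraction* is a stopping point $\sigma$ of the filtration $\mathcal G_u=\sigma(X_i(r):r\le u_i,\ i\le N)$ that takes finitely many values, all finite, and satisfies
$$\mathbb E\Big|e-\sum_iX_i(\sigma_i)\Big|^\alpha<1\tag{4.1}$$
for some unit vector $e$ and some $\alpha\in(0,1]$.

Appending zero coordinates turns a contraction into one with more parameters.

**Proposition 4.4.** *If a contraction exists for $(N,d)$, then every Borel probability measure $\mu$ on $\mathbb R^d$ is the law of $B(\tau)$ for a finite stopping point $\tau$.*

*Proof.* Choose a function $Y$ of $B(1,\dots,1)$ with law $\mu$. We shall arrange that $B(\tau)=Y$.

*One move.* Let $z\ge(1,\dots,1)$ be a stopping point with countably many values, and put $r=|Y-B(z)|$. If $r=0$ we stay at $z$. Suppose that $0<r^2\le\lambda_0m(z)$, where $\lambda_0\le1/4$ is a small constant.

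Choose, measurably with respect to $\mathcal F_z$, an orthogonal matrix $O$ with $Y-B(z)=rOe$ and a rational $\varrho$ with $|\varrho/r-1|\le\sqrt{\lambda_0}$. Set
$$\lambda=\varrho^2/m(z)\le3\lambda_0,\qquad z(u)_i=z_i(1+\lambda u_i).$$
The part of $R_{z(u)}$ that exceeds $z$ only in coordinate $i$ has volume $\varrho^2u_i$, and these parts are disjoint. Hence
$$B(z(u))-B(z)=\varrho\,O\sum_iX_i(u_i)+I(u),$$
where the $X_i$ are independent Brownian motions, independent of $\mathcal F_z$. The remainder $I(u)$ is the noise of the part that exceeds $z$ in at least two coordinates. For $u$ in the finite range of $\sigma$, this part has volume at most $C\lambda^2m(z)=C\lambda\varrho^2$.

Apply the contraction to these $X_i$. Then $z'=z(\sigma)$ has countably many values. It is a stopping point, because an event that specifies $z$, $\varrho$ and $\sigma$ is measurable at the resulting value of $z'$.

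Let $r'=|Y-B(z')|$, and let $\theta_0$ be the left side of (4.1). Subadditivity of $x^\alpha$ gives
$$\mathbb E[(r')^\alpha\mid\mathcal F_z]\le(\theta_0+C\lambda_0^{\alpha/2})\,r^\alpha=\theta r^\alpha.\tag{4.2}$$
Fix $\lambda_0$ so that $\theta<1$.

*One attempt.* Start at $z^0$ with $r_0^2\le2^{-2/\alpha}\lambda_0m(z^0)$. Repeat the move until the first index $\nu$ with $r_\nu^2>\lambda_0m(z^0)$. By (4.2), $\theta^{-(n\wedge\nu)}r_{n\wedge\nu}^\alpha$ is a nonnegative supermartingale. Thus $\nu<\infty$ has conditional probability at most $1/2$.

On $\{\nu=\infty\}$ the distances decay geometrically. The successive values of $\lambda$ are then summable, so the points converge to a finite limit at which $B=Y$.

*Restarting.* At the outset, and after each failed attempt, keep doubling the first coordinate until the starting condition holds. This takes finitely many steps, since $\liminf_k2^{-k/2}|X(2^k)|=0$ for a Brownian motion $X$. Almost surely some attempt succeeds. The limit of the whole increasing sequence of stopping points is the required $\tau$. $\square$

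### 4.2 Proof of Theorem 4.2

Identify $\mathbb R^2$ with $\mathbb C$. For $j\in\mathbb Z/3\mathbb Z$, let $T_j$ be the exit time of $X_j$ from the strip $|\operatorname{Im}w|<1$, and write $Z_j=X_j(T_j)=U_j+i\epsilon_j$. The sign $\epsilon_j$ is fair and independent of $U_j$, which has density
$$f(u)=\frac1{2\cosh(\pi u/2)}.$$
The function $g(w)=\mathbb E\log|w-Z_1|-\log|w|$ is the Green function of the strip with pole $0$. It vanishes for $|\operatorname{Im}w|\ge1$, and $g(u)=\log\coth(\pi|u|/4)$ for real $u$.

We use the cyclic rule on three signs, a standard example of a subcube partition that is not a decision tree (cf. Savický [11]). Put $\sigma_j=0$ if $(\epsilon_{j+1},\epsilon_{j+2})=(1,-1)$, and $\sigma_j=T_j$ otherwise. At most one index is omitted, and its omission is decided by the other two stopped motions. Hence $\sigma$ is a stopping point.

Let $y>0$. Adding the three variables one at a time gives
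$$\mathbb E\log|y-Z_1-Z_2-Z_3|-\log y=g(y)+0+\tfrac12(f*f*g)(y).$$
Each of the three possible omissions subtracts $\frac14(f*f*g)(y)$. Therefore
$$\mathbb E\log\Big|y-\sum_jX_j(\sigma_j)\Big|-\log y=g(y)-\tfrac14(f*f*g)(y).\tag{4.3}$$
Since $g(y)\sim2e^{-\pi y/2}$, Fatou's lemma yields
$$\liminf_{y\to\infty}\frac{(f*f*g)(y)}{g(y)}\ge\Big(\int f(u)e^{\pi u/2}du\Big)^2=\infty.$$
So (4.3) is negative for large $y$. As $(x^\alpha-1)/\alpha\downarrow\log x$ when $\alpha\downarrow0$, we get $\mathbb E|y-\sum X_j(\sigma_j)|^\alpha<y^\alpha$ for small $\alpha$.

This strict inequality survives fine rounding and truncation at a high level. Indeed, the approximating sums converge almost surely. They are bounded in $L^2$ by Wald's identity, because each coordinate is at most $1+\max_jT_j$ and is a stopping time of its own motion given the other two.

Scaling by $y$ gives a contraction with $N=3$, and Proposition 4.4 applies. $\square$

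## 5 Existence of hitting points in every dimension

In the plane the logarithm is harmonic, so any small gain over Brownian motion was enough. For $d\ge3$ we must overcome an outward drift.

**Theorem 5.1.** *For every $d\ge2$ there is a finite $N(d)$ with the following property. If $N\ge N(d)$, then every Borel probability measure on $\mathbb R^d$ is the law of $B(\tau)$ for a finite stopping point $\tau$.*

We construct a contraction in several stages. First we find selections from the same noise whose sums differ by prescribed vectors. These allow us to steer the sum on many scales. The resulting accuracy makes the selections cheaper, and a second round of steering finishes the construction.

In this section $\|\cdot\|$ is the maximum norm, and $C$ denotes constants that depend only on $d$.

### 5.1 Frames and rules

**Definition 5.2.** A *frame* is a finite family $(\xi_a)_{a\in A}$ of independent $N(0,v_aI_d)$ vectors. Its *cost* is $\sum v_a$. A *rule* is a Borel map $\xi\mapsto S(\xi)\subset A$ such that
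$$\xi'=\xi\text{ on }S(\xi)\quad\Longrightarrow\quad S(\xi')=S(\xi).$$
A function of $\xi$ is *known to* $S$ if it is unchanged under every such replacement. The *output* of $S$ is $X(S)=\sum_{a\in S}\xi_a$.

For the moment, rules may also depend on auxiliary independent variables, called *coins*. The definition must then hold for each fixed value of the coins. We shall fix the coins at the end.

For fixed coins, the event $\{S=T\}$ depends only on $(\xi_a)_{a\in T}$. Hence $X(S)$ is the conditional expectation of $X(A)$ given the coins, $S$ and $(\xi_a)_{a\in S}$. If the cost is at most $V$, Jensen's inequality gives
$$\mathbb E|X(S)|^2\le dV,\qquad\mathbb P(\|X(S)\|>t)\le2d\,e^{-t^2/(2V)}.\tag{5.1}$$
We may run one rule and then a second rule on an independent frame, choosing the second from data known to the first. The result is again a rule.

Put $\mathbb S=\{-2,-1,0,1,2\}^d$. We consider two properties.

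**Hit($\gamma$).** There are $c,V>0$ such that, for every $\varepsilon\in(0,1)$, some frame of cost at most $V$ carries rules $S_y$, Borel in $y$, with
$$\mathbb P(\|X(S_y)-y\|\le\varepsilon)\ge c\,\varepsilon^\gamma\qquad(\|y\|\le1).$$

**Couple($\kappa$).** For every sufficiently small $\eta>0$, some frame of cost at most $\exp(\eta^{-\kappa})$ carries rules $S_s$ with
$$\mathbb P(\|X(S_s)-X(S_0)-s\|>\eta)\le\eta\qquad(s\in\mathbb S).$$

### 5.2 Coupling by omitting one block

A *line in direction $i$* in a product $G^n$ is obtained by fixing all coordinates except the $i$th. The next lemma is proved in the Appendix.

**Lemma 5.3.** *Let $G$ be an abelian group of order $q\ge2$, and let $n=q^{q+7}$. For each $g\in G$ there are pairwise disjoint lines in $G^n$, each with fixed coordinates summing to $g$, that cover a fraction at least $1-5/q$ of $G^n$.*

**Definition 5.4.** An *$(h,K,\delta)$-step* consists of a frame of cost at most $K^2h^2$, rules $L_x$, and points $\Lambda_x\in h\mathbb Z^d$ known to $L_x$, all Borel in $x\in\mathbb R^d$. We require that $L_{x+w}=L_x$ and $\Lambda_{x+w}=\Lambda_x+w$ for $w\in h\mathbb Z^d$, and that
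$$\|\Lambda_x-x\|\le Kh,\qquad\mathbb P(\|x+X(L_x)-\Lambda_x\|>\delta)\le\delta.$$

**Lemma 5.5.** *Put $b=4d+2$. Suppose an $(h,K,\delta)$-step exists, where $K$ is an integer that is sufficiently large in terms of $d$. Then some frame of cost at most $h^2\exp(K^b)$ carries rules $S_x$ and points $\Phi_x\in h\mathbb Z^d$ known to $S_x$ with the following property. If $e_x=x+X(S_x)-\Phi_x$ and $\|x-x'\|\le Kh$, then*
$$\mathbb P(\Phi_x\ne\Phi_{x'})\le C/K,\tag{5.2}$$
$$\mathbb P(\|\Phi_x-\Phi_{x'}\|>K^5h)\le2e^{-K},\qquad\mathbb P(\|e_x-e_{x'}\|>4\delta)\le4\delta.\tag{5.3}$$

*Proof.* Until the last paragraph we measure lengths in units of $h$.

*Blocks.* A block consists of a vector $Z\sim N(0,K^6I_d)$ followed by the rule $L_Z$. Its *nominal value* is $Y=\Lambda_Z\in\mathbb Z^d$. For large $K$,
$$\mathbb P(\|Y\|>2K^4)\le e^{-K}.\tag{5.4}$$
For $w\in\mathbb Z^d$ we have $Y+w=\Lambda_{Z+w}$. So the total variation distance between $Y$ and $Y+w$ is at most that between $Z$ and $Z+w$, which is at most $C\|w\|/K^3$.

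*Labels.* Write $Y=K^2Y'+Y''$ with $Y''\in Q=\{0,\dots,K^2-1\}^d$. Averaging the last bound over $\|w\|<K^2$ shows that $Y$ is within $C/K$ in total variation of $K^2Y'+U$, where $U$ is independent and uniform on $Q$.

By (5.4), outside probability $e^{-K}$ the variable $Y'$ takes at most $(5K^2)^d$ values. Its law is therefore within $C/K$ of the empirical law of some list $y_0,\dots,y_{r-1}$ with $r=K(5K^2)^d$. Define
$$G=(\mathbb Z/K^2\mathbb Z)^d\times\mathbb Z/r\mathbb Z,\qquad\varphi(u,k)=K^2y_k+u\quad(u\in Q),\qquad\pi(w)=(w\bmod K^2,0).$$
By maximal coupling we can give the block a label $\ell\in G$, a function of $Y$ and a coin, such that
$$\ell\text{ is uniform on }G,\qquad\mathbb P(\varphi(\ell)\ne Y)\le C/K.\tag{5.5}$$
Moreover, if $\|w\|\le3K$, then for all but a fraction $3d/K$ of the elements $g\in G$,
$$\varphi(g+\pi(w))=\varphi(g)+w.\tag{5.6}$$

*The rules.* The group has order $q=5^dK^{4d+1}$. Take one copy of the step and $n=q^{q+7}$ independent labelled blocks. The total cost is at most $K^2+n(K^6+K^2)\le\exp(K^b)$.

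The rule $S_x$ first runs $L_x$. It then uses the packing of Lemma 5.3 for $g=-\pi(\Lambda_x)$. If $(\ell_1,\dots,\ell_n)$ lies on a line of that packing in direction $i$, it runs all blocks except the $i$th. Otherwise it runs all blocks. Let $\Phi_x$ be $\Lambda_x$ plus the nominal values of the blocks that are run.

Changing an omitted block moves the label vector along the same line. Hence $S_x$ is a rule and $\Phi_x$ is known to it. For the same reason, the event that block $i$ is omitted is independent of that block and its coin. So the omitted block, given that there is one, has the law of an unconditioned block. Its label equals
$$g_x=\pi(\Lambda_x)+\ell_1+\dots+\ell_n.$$

*The estimates.* The variable $g_x$ is uniform and independent of $(\Lambda_x,\Lambda_{x'})$. Also $g_{x'}=g_x+\pi(w)$, where $w=\Lambda_{x'}-\Lambda_x$ satisfies $\|w\|\le3K$.

By Lemma 5.3, (5.5) and (5.6), outside probability $C/K$ the two rules omit blocks $i$ and $i'$ with $Y_{i'}-Y_i=w$. In that case $\Phi_{x'}-\Phi_x=w+Y_i-Y_{i'}=0$, which proves (5.2).

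In all cases, the blocks run by both rules cancel in $\Phi_x-\Phi_{x'}$ and in $e_x-e_{x'}$. Only the two initial steps and at most two omitted blocks remain. Now (5.4) gives the first bound in (5.3). In the original units, each of the four remaining errors exceeds $\delta$ with probability at most $\delta$. This gives the second bound. $\square$

**Proposition 5.6.** *(i) Couple$(b+1)$ holds. (ii) If Hit$(\gamma)$ holds for every $\gamma>0$, then Couple$(1/2)$ holds.*

*Proof.* (i) Take $h=\delta=2/K$. The empty rule, together with rounding down to $h\mathbb Z^d$, is an $(h,K,\delta)$-step. Lemma 5.5 applies to $x=-s$ and $x'=0$, and
$$X(S_{-s})-X(S_0)-s=(\Phi_{-s}-\Phi_0)+(e_{-s}-e_0).$$
This has norm at most $8/K$ outside probability $C/K$. Take $K=\lceil C/\eta\rceil$.

(ii) Put $j=2b+1$, $\delta=K^{-j}$ and $h_k=K^{4k}$. We first construct an $(h_k,K,\delta)$-step for $0\le k<j$ and large $K$.

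In units of $h_k$, accuracy $K^{-5j}$ suffices. By Hit$(1/(5j))$, a trial of cost $V$ brings any current position $u$ to within this distance of $\lfloor u\rfloor$ with probability at least $c/K$. Starting from $x$, make up to $\lceil K^{3/2}\rceil$ independent trials and stop at the first success. The total cost is at most $K^2$.

Let $\Lambda_x$ be the lattice point approached, if there is one and it is within $K$ of $x$. Otherwise let $\Lambda_x=\lfloor x\rfloor$. By the success bound and (5.1), the second case has probability at most $e^{-c'\sqrt K}\le\delta$. This is the required step.

Apply Lemma 5.5 to these $j$ steps, on independent frames, and run the resulting rules in succession. At stage $k$ use $S^{(k)}_{x_k}$, where
$$x_0=-s,\qquad x_{k+1}=\Phi^{(k)}_{x_k}.$$
Compare this with the sequence $(x'_k)$ started from $0$. Since $K^5h_k=Kh_{k+1}$, (5.3) shows that, outside probability $j(2e^{-K}+4\delta)$, we have $\|x_k-x_k'\|\le Kh_k$ at all stages and the errors of each stage differ by at most $4\delta$.

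Once the two sequences meet, they stay together. By (5.2), the probability that the distance bounds hold but $x_j\ne x'_j$ is at most $(C/K)^j$.

Outside these events, the two total outputs differ by $s$ up to an error of $4j\delta$. Take $K=\lceil C\eta^{-1/j}\rceil$. Since $b/j<1/2$, the cost is at most $jK^{8j}\exp(K^b)\le\exp(\eta^{-1/2})$ for small $\eta$. $\square$

### 5.3 From coupling to hitting

The next lemma produces an offset that every one of the coupled rules knows. Other rules may therefore use the offset before the shift has been chosen.

**Lemma 5.7.** *Assume Couple$(\kappa)$. For small $\eta$, some frame of cost at most $\exp(C\eta^{-\kappa})$ carries rules $T_s$, $s\in\mathbb S$, and a vector $\Psi$ known to every $T_s$, such that*
$$\mathbb P\big(\|X(T_s)-\Psi-s\|\le\tfrac12\text{ for all }s\in\mathbb S\big)\ge1-C\eta.\tag{5.7}$$

*Proof.* Take the rules of Couple$(\kappa)$, and put $U_s=X(S_s)-s$ and $V=\exp(\eta^{-\kappa})$. For $u\in\mathbb R^d$, let $E_u$ be the event that $\|U_s-u\|\le1/2$ for some $s$. Let $F_u$ be the event that this holds for all $s$.

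The unit cubes centered at $U_s$ and $U_0$ have a symmetric difference of volume at most $2\min(1,d\|U_s-U_0\|)$. Therefore
$$\int\mathbb P(E_u\setminus F_u)\,du\le C\eta.$$
With $R=2\sqrt{dV}+1$, (5.1) gives $\int_{\|u\|\le R}\mathbb P(E_u)\,du\ge3/4$. The points with $\mathbb P(E_u)<\theta:=(2R)^{-d}/4$ contribute at most $1/4$ to this integral. So we can fix $u$ with
$$\mathbb P(E_u)\ge\theta,\qquad\mathbb P(F_u\mid E_u)\ge1-C\eta.$$

Take $\lceil1/(\eta\theta)\rceil$ independent copies of the frame. Their total cost is at most $\exp(C\eta^{-\kappa})$. Let $\nu$ be the first copy in which $E_u$ occurs. Let $\Psi$ be $u$ plus the sum of all vectors in the earlier copies.

The rule $T_s$ takes all the earlier copies entirely. In copy $\nu$ it takes $S_s$ if $\|U_s-u\|\le1/2$, and the entire copy otherwise. It takes nothing after that. If there is no such $\nu$, it takes everything, and we put $\Psi=0$.

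Change the vectors outside $T_s$. The earlier copies are unaffected. In copy $\nu$, either nothing changes, or $S_s$ and $U_s$ are unchanged and still witness $E_u$. Thus $\nu$, $T_s$ and $\Psi$ are unchanged. This shows that $T_s$ is a rule and that $\Psi$ is known to it.

Finally, $\nu$ exists outside probability $e^{-1/\eta}$. The event in (5.7) holds whenever $F_u$ occurs in copy $\nu$. $\square$

**Proposition 5.8.** *(i) If Couple$(\kappa)$ holds for some $\kappa>0$, then Hit$(\gamma)$ holds for every $\gamma>0$. (ii) Couple$(1/2)$ implies Hit$(0)$.*

*Proof.* Choose $0<a<1/\kappa$ and put $\eta_k=(k+k_0)^{-a}$. Take $k_0$ so large that Lemma 5.7 applies to every $\eta_k$ and $C\eta_k\le1/2$. Let $T^k_s$ and $\Psi_k$ be the resulting objects, on independent frames of costs $V_k$. Let $E_k$ be the event in (5.7). Since $a\kappa<1$,
$$\sum_k2^{-k}\sqrt{V_k}<\infty.\tag{5.8}$$

Fix $n$. Scale frame $k$ by $2^{-k}$ for $0\le k\le n$, and add an independent standard Gaussian vector $Z$. By (5.8), the total cost is bounded independently of $n$. For $\|y\|\le1$ define
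$$r_0=y-Z-\sum_{k=0}^n2^{-k}\Psi_k,\qquad r_{k+1}=r_k-2^{-k}\big(X(T^k_{s_k})-\Psi_k\big),$$
where $s_k$ is a point of $\mathbb S$ nearest to $2^kr_k$, with ties broken in a fixed way. Let $S_y$ take $Z$ and, in frame $k$, the set $T^k_{s_k}$.

This is a rule. A change outside $S_y$ preserves every $\Psi_k$, because $\Psi_k$ is known to $T^k_s$ whichever $s$ is used. It therefore preserves $r_0$, and by induction every $s_k$, $T^k_{s_k}$ and $r_{k+1}$. The output of $S_y$ is $y-r_{n+1}$.

On $E_k$, the bound $\|r_k\|\le2^{1-k}$ implies $\|r_{k+1}\|\le2^{-k}$. Also $\|\Psi_k\|\le\|X(T^k_0)\|+1/2$ on $E_k$. By independence, (5.1) and (5.8), the conditional mean of $\|\sum_{k\le n}2^{-k}\Psi_k\|$ given $\bigcap_{k\le n}E_k$ is bounded uniformly in $n$.

By Markov's inequality and the independence of $Z$, the conditional probability of $\|r_0\|\le2$ is then at least some $c>0$, independent of $n$ and $y$. Consequently,
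$$\mathbb P(\|X(S_y)-y\|\le2^{-n})\ge c\prod_{k=0}^n(1-C\eta_k).$$
As $\eta_k\to0$, the product is at least $c_\gamma2^{-\gamma n}$ for each $\gamma>0$. This proves (i). For $\kappa=1/2$ take $a=3/2$. Then $\sum\eta_k<\infty$ and the product is bounded below, which proves (ii). $\square$

### 5.4 Completing the proof of Theorem 5.1

Apply Propositions 5.6(i), 5.8(i), 5.6(ii) and 5.8(ii), in this order. We obtain Hit$(0)$, with constants $c\in(0,1)$ and $V$. For $e=(1,0,\dots,0)$ and $0<\alpha<1$, Hölder's inequality and (5.1) give
$$\mathbb E|e-X(S_e)|^\alpha\le(\sqrt d\,\varepsilon)^\alpha+(1-c)^{1-\alpha}\big(1+\sqrt{dV}\big)^\alpha.$$
Choose $\alpha$ so that the second term is less than one. Then choose $\varepsilon$ so that the sum is less than one. By Fubini's theorem we can fix the coins and keep the strict inequality.

We now have a deterministic rule on a finite frame $A$. Let $N(d)=|A|$. Realize $\xi_a$ as $X_a(v_a)$ for independent Brownian motions $X_a$, and put $\sigma_a=v_a\mathbf 1_{\{a\in S_e\}}$. Since $\{S_e=T\}$ depends only on $(\xi_a)_{a\in T}$, this $\sigma$ is a stopping point. It is therefore a contraction, and Proposition 4.4 completes the proof. $\square$

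**Corollary 5.9.** *Let $d\ge2$ and $N\ge N(d)$. For every Borel reward $g\ge0$ and every $x$, the supremum of $\mathbb Eg(x+B(\tau))$ over finite stopping points equals $\sup g$.*

*Proof.* Apply Theorem 5.1 to point masses. $\square$

**Remark 5.10.** For $d\ge3$ the reward $g(x)=\min(1,|x|^{2-d})$ is superharmonic. By Proposition 2.2 its value function is $g$ when $N\le2$. By Corollary 5.9 it is identically $1$ when $N\ge N(d)$. So for vector sheets the description of the value as the least superharmonic majorant, in the classical sense, depends on the number of parameters.

**Remark 5.11.** Any admissible $N(d)$ satisfies $N(d)\ge3$ by Proposition 2.2, and $N(d)>d/2$ by [8]. The number produced in this section is far larger. We do not know whether three parameters suffice in $\mathbb R^3$.

## Appendix: A packing of lines

*Proof of Lemma 5.3.* We use Rödl's nibble [9]. The product structure supplies exact independence.

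Split the $n$ coordinates into $T=q^{q+2}$ batches of size $q^5$, and put $D=q^4+q^3+1$. Call a line with direction in batch $t$ *eligible* if its fixed coordinates sum to $g$ and no element of $G$ occurs more than $D-1$ times among its fixed coordinates in batch $t$.

An eligible line through $x$ in direction $i$ must satisfy $x_i=\sum_jx_j-g$. Hence each point lies on at most $D$ eligible lines of a given batch.

For a uniformly random line in a given direction, the sum condition has probability $1/q$. It is independent of the multiplicity condition, since $T\ge2$. By Chebyshev's inequality, the multiplicity condition fails with probability at most $q\cdot q^4/q^6=1/q$. So the eligible lines of each batch have total size at least $q^4(1-1/q)\,q^n$, counted with multiplicity.

Define $a_0=1$ and $a_t=a_{t-1}-q^{-2}a_{t-1}^q$. Initially all points are *alive*. Round $t$ proceeds as follows.

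1. Propose each eligible line of batch $t$ independently with probability $q^{-2}/D$.
2. Accept a proposed line if all its points are alive and it meets no other line proposed in this round. Kill the points of the accepted lines.
3. Kill further points independently, with deterministic probabilities chosen so that every point is alive with probability exactly $a_t$.

We check by induction that the third instruction can be carried out. The state of $x$ before round $t$ depends only on random choices within the slice of points that agree with $x$ outside the first $t-1$ batches. The $q$ points of a line of batch $t$ lie in different slices, so they are all alive with probability $a_{t-1}^q$. A given point is therefore covered in round $t$ with probability at most $q^{-2}a_{t-1}^q=a_{t-1}-a_t$, as required.

An eligible line meets at most $qD$ others of its batch. It is thus accepted with probability at least $(1-1/q)(a_{t-1}-a_t)/D$. Also $a_T\le1/q$, since otherwise each of the $T$ decrements would exceed $q^{-q-2}=1/T$.

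The accepted lines are pairwise disjoint. The expected fraction of $G^n$ that they cover is at least
$$\frac{q^4}D\Big(1-\frac1q\Big)^2(1-a_T)\ge\Big(1-\frac2q\Big)\Big(1-\frac1q\Big)^3\ge1-\frac5q.$$
Some realization attains this bound. $\square$
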